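# Rank Tests as Constraint Qualifications in Nonsmooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multiobjective problem on $\mathbb R^n$ whose objectives and inequality constraints are locally Lipschitz and whose $r$ equality constraints are differentiable, possibly with discontinuous gradients. Suppose that the equality gradients have rank $s$ at a feasible point, where $2\le s<\min\{n,r\}$. A rank test requires that a given $s+1$ of these gradients, any $s$ of which are independent at the point, remain dependent near it. We determine all families of rank tests which, together with a Cottle type condition, guarantee the generalized Abadie constraint qualification and the Karush-Kuhn-Tucker (KKT) conditions. A family does so if and only if the boundary of some tested set, regarded as a simplex, is not an integer combination of boundaries of untested simplices that meet it. The criterion for continuously differentiable equalities is strictly weaker. The two already differ for five equations in three variables.

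*2020 Mathematics Subject Classification.* Primary 90C46; Secondary 90C29, 26B10.

*Keywords.* Constraint qualifications, differentiable equality constraints, constant rank, KKT conditions, simplicial homology.

## 1. Introduction

Gupta and Srivastava [8] obtained KKT conditions for multiobjective problems with locally Lipschitz objectives and inequality constraints and with equality constraints that are only differentiable. They used generalized Abadie and Guignard constraint qualifications, (GACQ) and (GGCQ). They also gave verifiable sufficient conditions for (GACQ), but only for problems without equality constraints. It is natural to ask what must be verified when the differentiable equalities are kept.

For independent gradients the answer goes back to Halkin [9], who replaced the classical implicit function theorem by a fixed point argument. Hurwicz and Richter [11] studied minimal conditions on the Jacobian at the solution. Ye [18] combined differentiable and Lipschitz data, and Blot [4] weakened the smoothness assumptions further.

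Dependent gradients are usually treated by the constant rank condition of Janin [12] or by one of its relaxations. These include the conditions of Andreani et al. [1], Bednarczuk et al. [2] and Xu and Ye [17], in all of which the equality constraints are continuously differentiable. For such constraints, constant rank $s$ can be verified without examining every set of $s+1$ gradients. It is enough to test a few sets, and many choices are equally good.

In this paper we ask which choices remain valid for the merely differentiable constraints of [8]. We give a necessary and sufficient condition when $2\le s<\min\{n,r\}$ and any $s$ gradients in a tested set are independent at the point. The last requirement is automatic for Jacobians in general position. The condition is combinatorial and does not involve the entries of the Jacobian. It shows, for example, that $r-s$ tests suffice only when they all contain the same $s$ constraints. To our knowledge neither this classification nor its difference from the smooth case has been published.

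The use of topology in the sufficiency proof follows the spirit of [9]. For necessity we build a map from infinitely many shrinking spheres. Related devices produce the low rank maps of Kaufman [13], Wenger and Young [15] and Goldstein et al. [7]. The passage from chains to maps by the Hurewicz theorem is familiar from White [16], and rearrangements of infinitely many shrinking spheres occur in Eda and Kawamura [6].

Section 2 fixes the notation. Section 3 introduces the constraint qualification and derives (GACQ) and the KKT conditions. Section 4 proves necessity. Section 5 compares the result with the smooth case and gives examples.

## 2. Notations and Preliminaries

We write $cl$ and $co$ for closure and convex hull. For $z\in\mathbb R^r$ and an index set $T$, we write $z_T$ for the corresponding subvector.

**Definition 2.1.** The tangent cone $T(S;\bar x)$ consists of the vectors $d$ for which there are $t_l\downarrow0$ and $d_l\to d$ with $\bar x+t_ld_l\in S$.

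For a locally Lipschitz function $\varphi$, the Clarke derivative $\varphi^o(\bar x;\cdot)$ is the support function of the compact convex set $\partial^c\varphi(\bar x)$ [5]. If $t_l\downarrow0$ and $d_l\to d$, then
$$\varphi^o(\bar x;d)<0\ \Rightarrow\ \varphi(\bar x+t_ld_l)<\varphi(\bar x)\ \text{ for all large } l. \tag{2.1}$$

The following form of Sard's lemma needs no continuity of the derivative.

**Lemma 2.1.** [14] *Let $F$ be a differentiable map from an open subset of $\mathbb R^q$ to $\mathbb R^q$. Then the image of the set where $\nabla F$ is singular has measure zero.*

All chains have integer coefficients. For a finite ordered set $T$, $[T]$ is the oriented simplex with vertex set $T$. Polyhedral chains are identified under subdivision, and degenerate cells count as zero. PL means piecewise linear.

**Definition 2.2.** Let $Q=\prod_{k\in Y}[a_k,b_k]$ be a box, where $a_k>b_k$ is allowed, and let $T\subseteq Y$. Then $Q\langle T\rangle$ is the product chain whose $k$th factor is the segment from $a_k$ to $b_k$ if $k\in T$, and the $0$-chain $\{b_k\}-\{a_k\}$ otherwise.

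We extend this notation linearly in both arguments. The product rule gives
$$\partial\, Q\langle T\rangle=Q\langle\partial[T]\rangle. \tag{2.2}$$

We use cellular and relative simplicial approximation freely. We also use the Hurewicz theorem [10]: if $s\ge2$, a null-homologous map of the $s$-sphere into an $(s-1)$-connected polyhedron is null-homotopic.

## 3. Rank Tests and Kuhn Tucker Conditions

The problem of [8] is
$$\text{(MOP)}\qquad \text{Minimize } f(x)\quad\text{subject to}\quad g(x)\leqq0,\quad h(x)=0.$$
Here $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz, and $h:\mathbb R^n\to\mathbb R^r$ is differentiable. Let $S$ be the feasible set, $\bar x\in S$, $J(\bar x)=\{j:g_j(\bar x)=0\}$ and $K=\{1,\dots,r\}$. Throughout,
$$E=\nabla h(\bar x),\qquad s=\operatorname{rank}E,\qquad 2\le s<\min\{n,r\}.$$

The point $\bar x$ is weak efficient if no feasible point improves every $f_i$ strictly. It is efficient if no feasible point improves one $f_i$ without worsening another. As in [8], put
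$$M^i=\{x\in S:f_i(x)\le f_i(\bar x)\},$$
$$L(M^i;\bar x)=\{d: f_i^o(\bar x;d)\le0,\ g_j^o(\bar x;d)\le0\ \ \forall j\in J(\bar x),\ Ed=0\}.$$
(GACQ) means that $L(M^i;\bar x)\subseteq T(M^i;\bar x)$ for some $i$. (GGCQ) means that $L(M^i;\bar x)\subseteq cl\,co\,T(M^i;\bar x)$ for some $i$.

**Definition 3.1.** A *test* is a set $A\subseteq K$ of $s+1$ indices such that any $s$ of the corresponding rows of $E$ are linearly independent. The map $h$ *passes* a family $\mathcal A$ of tests if, for each $A\in\mathcal A$, the gradients $\nabla h_k(x)$, $k\in A$, are linearly dependent for all $x$ near $\bar x$. A set of $s+1$ indices that is not in $\mathcal A$ is called *untested*.

**Definition 3.2.** A test $A\in\mathcal A$ is *removable* if there are integers $n_T$ such that
$$\partial[A]=\sum_T n_T\,\partial[T], \tag{3.1}$$
where $T$ runs over the untested sets with $T\cap A\neq\emptyset$. Otherwise $A$ is *essential*.

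The constraint qualification that we propose has two parts. First, $h$ passes a family containing an essential test. Second, for at least one $i$ the following Cottle type system has a solution:
$$f_i^o(\bar x;d)<0,\qquad g_j^o(\bar x;d)<0\ \ \forall j\in J(\bar x),\qquad Ed=0. \tag{3.2}$$

We begin with the equality constraints.

**Theorem 3.1.** *If $h$ passes a family $\mathcal A$ containing an essential test, then $T(h^{-1}(0);\bar x)=\ker E$.*

*Proof.* Differentiability gives the inclusion $\subseteq$. Suppose that some $d\in\ker E$ is not tangent, and let $A\in\mathcal A$. We show that $A$ is removable.

Let $V=(\ker E)^\perp$. The map $v\mapsto(Ev)_A$ is an isomorphism of $V$ onto a hyperplane $\{\ell=0\}$ of $\mathbb R^A$. Since $A$ is a test, all coefficients of $\ell$ are nonzero.

There is $\delta>0$ such that $h(\bar x+\tau d+v)\ne0$ whenever $0<\tau\le\delta$ and $\|v\|\le\delta\tau$. Let $D$ be the closed ball of radius $\delta\tau$ in $V$, and define $F$ on $D\times[-1,\tau]$ by
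$$F(v,t)=\begin{cases}h(\bar x+td+v),&t\ge0,\\ (1+t)h(\bar x+v)-tEv,&t\le0.\end{cases}$$
Fix $\tau$ so small that the tested gradients are dependent at all points used here, and
$$\|F_A(v,t)\|\ge\tfrac12\|(Ev)_A\|\quad\text{if } t\le0\text{ or }v\in\partial D. \tag{3.3}$$
Then $F$ has no zero on $\Gamma=(\partial D\times[-1,\tau])\cup(D\times\{\tau\})$. Choose $\rho>0$ such that $F(\Gamma)$ misses $[-\rho,\rho]^r$.

*Step 1.* Call a set of $s+1$ indices *excluded* if it belongs to $\mathcal A$ or is disjoint from $A$. We find a box $Q=\prod_{k\in K}[a_k,b_k]\subset[-\rho,\rho]^r$, with $a_k<b_k$, such that
$$F(v,t)\in Q\ \Rightarrow\ F_T(v,t)\text{ is not a corner of }Q_T\text{ for any excluded }T. \tag{3.4}$$

By Lemma 2.1, for almost every choice of endpoints, no corner of any $Q_T$ with $|T|=s+1$ is a critical value of $F_T$ on $D\times[0,\tau]$. By Fubini's theorem we may fix $a_k<0<b_k$ for $k\notin A$ so that this holds for almost every choice of $Q_A$.

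Let $Z$ be the set of points of $D\times[0,\tau]$ at which $F_T$ is a corner of $Q_T$ for some $T$ disjoint from $A$ with $|T|=s+1$. A point where the derivative is invertible is isolated in its fibre. Hence $Z$ is finite.

Take a box $Q^0\subset\mathbb R^A\setminus\{0\}$ such that $\ell>0$ at one corner and $\ell<0$ at all the others. Such a box exists because no coefficient of $\ell$ vanishes. For small $\varepsilon>0$, choose $Q_A$ outside the exceptional null set, with endpoints within $\varepsilon^2$ of those of $\varepsilon Q^0$. Then $Q_A$ misses $F_A(Z)$. Also, for $T\in\mathcal A$, every value of $F_T$ on $D\times[0,\tau]$ is critical. This proves (3.4) for $t\ge0$.

If $t\le0$ and $F(v,t)\in Q$, then (3.3) gives $\|v\|=O(\varepsilon)$. So $F_k(v,t)$ is interior to $[a_k,b_k]$ for $k\notin A$, and only $T=A$ could violate (3.4). But $\ell(F_A(v,t))=o(\varepsilon)$, whereas $|\ell|$ is at least a fixed positive multiple of $\varepsilon$ at the corners of $Q_A$. Thus (3.4) holds for small $\varepsilon$.

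*Step 2.* In $[0,1]^r$, collapse to a base point all points that have a zero coordinate. The other cells of the quotient are
$$e_T=\{w:0<w_k<1\text{ for }k\in T,\ w_k=1\text{ for }k\notin T\},$$
and their boundary formula is that of the simplices $[T]$. Let $W$ be the subcomplex consisting of the base point and those $e_T$ for which $T$ contains no excluded set. Put
$$w_k(v,t)=\min\{1,\ \eta^{-1}\operatorname{dist}(F_k(v,t),\mathbb R\setminus[a_k,b_k])\}.$$
By (3.4) and compactness, $w$ maps $D\times[-1,\tau]$ into $W$ when $\eta>0$ is small. It maps $\Gamma$ to the base point. Hence $w(\cdot,-1):D/\partial D\to W$ is null-homotopic.

*Step 3.* Apart from the base point, $w(\cdot,-1)$ meets only cells $e_T$ with $T\subsetneq A$. Its cellular cycle is therefore a multiple of $\partial[A]$.

Fix $k\in A$. The hyperplane $\{\ell=0\}$ contains no corner of $Q_A$ and crosses exactly one edge in direction $k$. Recall that $F(v,-1)=Ev$. For small $\eta$ the centre of $e_{A\setminus\{k\}}$ thus has exactly one preimage, and near it the map is an affine isomorphism. So the multiple is $\pm1$.

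It follows that $\partial[A]$ bounds in $W$. The $(s+1)$-cells of $W$ correspond to the untested sets that meet $A$, so this is (3.1). □

**Theorem 3.2.** *Let $h$ pass a family containing an essential test.*

*(a) If (3.2) has a solution for some $i$, then (GACQ) holds at $\bar x$.*

*(b) Suppose that $\bar x$ is weak efficient and that some $d^0\in\ker E$ satisfies $g_j^o(\bar x;d^0)<0$ for all $j\in J(\bar x)$. Then there are $\lambda_i\ge0$, not all zero, $\mu_j\ge0$ and $\nu_k\in\mathbb R$ such that*
$$0\in\sum_{i=1}^p\lambda_i\partial^cf_i(\bar x)+\sum_{j\in J(\bar x)}\mu_j\partial^cg_j(\bar x)+\sum_{k\in K}\nu_k\nabla h_k(\bar x). \tag{3.5}$$

*Proof.* (a) By Theorem 3.1, (2.1) and the continuity of the inactive constraints, every solution of (3.2) lies in $T(M^i;\bar x)$. Let $d^i$ be a solution and let $d\in L(M^i;\bar x)$. Then $d+\varepsilon d^i$ is a solution for every $\varepsilon>0$. The tangent cone is closed, so it contains $d$.

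(b) By the same argument, weak efficiency excludes any $d$ that solves (3.2) for all $i$ at once. By strict separation, the compact set
$$co\Big(\bigcup_i\partial^cf_i(\bar x)\cup\bigcup_{j\in J(\bar x)}\partial^cg_j(\bar x)\Big)$$
must therefore meet the row space of $E$. This gives (3.5) with $\sum\lambda_i+\sum\mu_j=1$. If $\lambda=0$, pairing with $d^0$ gives a contradiction. □

## 4. Necessity of an Essential Test

We now show that every family without an essential test is passed by a differentiable map with a zero set that is too small. The plan is as follows. We replace the linear map $E$ by a staircase tangent to it at the origin. Near the origin the staircase is an infinite sum of small cycles. Relation (3.1) lets us move these cycles away from the origin without violating a test. The main difficulty is to move all of them at once while keeping differentiability.

**Definition 4.1.** A continuous map $F$ on a polyhedron is *piecewise differentiable* if it is differentiable on each closed simplex of some locally finite triangulation. Derivatives are taken relative to the simplex and need not be continuous. Such a map into $\mathbb R^r$ is *admissible* if the derivative of $F_A$ has rank at most $s$ everywhere, for every $A\in\mathcal A$.

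Admissibility is preserved by finite gluing and by composition with PL maps on the right. The rank condition is automatic on polyhedra of dimension at most $s$.

For open $U\subseteq\mathbb R^r$, let $H(U)$ be the $s$th homology group of the complex generated by the admissible singular simplices in $U$. An admissible map $F:P\to U$ induces $F_*:H_s(P)\to H(U)$. A polyhedral $s$-cycle in $U$ has a class in $H(U)$, and a PL sphere has the class of its image cycle.

An axis-parallel $(s+1)$-cell with an untested set of directions is admissible, because each test contains a coordinate that is constant on it. So *the boundary of a chain of such cells in $U$ is zero in $H(U)$.*

**Lemma 4.1.** *Let $F$ be admissible on a triangulated polyhedron $P$. Let $\Psi$ be a continuous map from a convex polytope or an open set into $P$, with differentiable barycentric coordinates. Then $F\circ\Psi$ is differentiable and admissible. If instead $\Psi$ is defined on a compact polyhedron and its barycentric coordinates are piecewise differentiable, then $(F\circ\Psi)_*=F_*\Psi_*$.*

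*Proof.* Work in barycentric coordinates and fix a point $y$. At $\Psi(y)$ the map $F$ has a first order expansion which is continuous, and linear on the tangent cone of each simplex. The coordinates of $\Psi$ that vanish at $y$ have nonnegative derivatives on the tangent cone of the domain. This cone is convex, so $\nabla\Psi(y)$ maps it into the tangent cone of a single simplex. The chain rule now gives differentiability and the rank condition.

For the last assertion, apply the first to the linear homotopy between $\Psi$ and a simplicial approximation of $\Psi$. □

Given a triangulation, take a smooth partition of unity $(\psi_v)$ subordinate to the open stars of the vertices, and put $\psi=\sum_v\psi_v\,v$. We call $\psi$ a *smoothing map*. It maps every closed simplex into itself, and Lemma 4.1 applies to it.

**Lemma 4.2.** *Let $U$ be an open convex set, or such a set with the origin deleted. An admissible $s$-sphere in $U$ whose class in $H(U)$ is zero extends to an admissible map of the ball into $U$.*

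*Proof.* The simplices of a bounding chain form a finite complex $P$ with an admissible map $F:P\to U$. The sphere factors through a null-homologous PL map into $P$. Subdivide $P$ so that $F$ is differentiable on each simplex.

Attach a cone over the $(s-1)$-skeleton of $P$, and extend $F$ by $(y,u)\mapsto z+u^2(F(y)-z)$, where $z\in U$ and $u=0$ at the apex. The extension is admissible. It avoids the origin for almost every $z$ when $F$ does, because the bad apexes lie in a differentiable image of an $s$-dimensional set and $s<r$. The enlarged complex is $(s-1)$-connected. The Hurewicz theorem and simplicial approximation give a PL null-homotopy in it, which we compose with $F$. □

The next lemma permits infinitely many homotopies in succession.

**Lemma 4.3.** *Let $P_0\subseteq P$ be compact polyhedra and put $Z=(P\times\{0,1\})\cup(P_0\times[0,1])$. Let $F:P\times[0,1]\to U$ be continuous, admissible on $Z$, and admissible on $P\times[t,1]$ for every $t>0$. If an $s$-cycle $z$ in $Z$ bounds in $P\times[0,1]$, then $(F|_Z)_*z=0$.*

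*Proof.* Triangulate $P\times[0,1]$ so that $P\times\{0,1\}$ and $P_0\times[0,1]$ are subcomplexes, with $F$ differentiable on their simplices. Refine this to a locally finite triangulation of $P\times(0,1]$ with $F$ differentiable on every simplex. Choose it so fine that, on each simplex meeting the level $t$, both the diameter and the oscillation of $F$ are at most $t^2$. Let $\psi$ be its smoothing map.

By uniform continuity there is a smooth increasing bijection $\kappa$ of $[0,1]$ with
$$\kappa(t)=O(t^2),\qquad \sup_y\|F(y,\kappa(t))-F(y,0)\|=O(t^2).$$
Put $\Psi(y,t)=\psi(y,\kappa(t))$ for $t>0$ and $\Psi(y,0)=(y,0)$. Then
$$\Psi(y,t)=(y,0)+O(t^2),\qquad F(\Psi(y,t))=F(y,0)+O(t^2).$$
These estimates at $t=0$, together with Lemma 4.1 for $t>0$, show that $F\circ\Psi$ is admissible on $P\times[0,1]$. They also show that $\Psi$ has piecewise differentiable barycentric coordinates in the finite triangulation.

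Finally, $\Psi$ restricts to a self-map of $Z$ homotopic to the identity. Hence $(F|_Z)_*z=(F\circ\Psi)_*z=0$. □

We now apply (3.1) to an infinite sum of cycles.

**Lemma 4.4.** *Let $A\in\mathcal A$ be removable, let $\emptyset\ne X\subseteq K\setminus A$, and put $Y=K\setminus X$. Fix $C>0$. For $l\ge1$, let $Q_l$ be an integer combination of boxes in $V_l=(-C2^{-l},C2^{-l})^Y$. Then there are piecewise differentiable $s$-spheres $\Sigma_l$ in $V_l$ with the following properties.*

*(a) If $c\in\mathbb R^X$ and $U\supseteq\{c\}\times V_l$ is open, then $\{c\}\times(\Sigma_l-\Sigma_{l+1})=\{c\}\times Q_l\langle\partial[A]\rangle$ in $H(U)$.*

*(b) If $B\subset\mathbb R^X$ is a box and $U\supseteq B\times V_l$ is open and convex, then $B\langle\emptyset\rangle\times\Sigma_l=0$ in $H(U)$.*

*Proof.* Order $K$ so that $X$ comes first. Let $\Delta$ be the $s$-skeleton of the simplex $[Y]$, and put $I_N=[\frac1{N+1},\frac1N]$. Choose a polyhedral $1$-chain $\xi_N$ in $V_N$ with boundary $Q_N\langle\emptyset\rangle$.

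There is a PL map $\phi_N:\Delta\times I_N\to V_N$, zero at both ends of $I_N$, under which the image chain of $[T]\times I_N$ is
$$Q_N\langle T\rangle\quad\text{if }|T|\ge2,\qquad\qquad Q_N\langle T\rangle-\xi_N\quad\text{if }|T|=1. \tag{4.1}$$
We construct it by induction on $|T|$. Extend the boundary values over $[T]\times I_N$ by coning. By (2.2), the resulting chain differs from (4.1) by a polyhedral cycle, which is a sum of boundaries of simplices in $V_N$. Add each of these by a connected sum along an arc.

Compose $\phi_N$ on the right with a smoothing map. It becomes smooth on each cell and vanishes near the ends. The linear homotopy to the smoothing map stays within simplices, so the classes below can still be computed from (4.1).

Let $\phi:\Delta\times[0,1]\to\mathbb R^Y$ equal $\phi_N$ on $\Delta\times I_N$ and zero at $t=0$. Since $\phi=O(2^{-1/t})$, it is differentiable on each cell. Define $\Sigma_l$ as the restriction of $\phi$ to $\partial([A]\times[0,1/l])$. Then (a) follows from (4.1).

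To prove (b), consider an $s$-cell $P=\sigma\times[T]$ of $B\times\Delta$. Let $\omega(P)\in H(U)$ be the class of the map $(x,e,t)\mapsto(x,\phi(e,t))$ on $\partial(P\times[0,1/l])$. Extended linearly, $\omega$ vanishes on cycles, because the side faces cancel and the two ends carry the same map.

The assignment $[T]\mapsto B\langle T\cap X\rangle\times[T\cap Y]$, taken to be zero when $T\subseteq X$, commutes with $\partial$. So (3.1) gives
$$B\langle\emptyset\rangle\times\Sigma_l=\sum_Tn_T\,\omega\big(B\langle T\cap X\rangle\times[T\cap Y]\big). \tag{4.2}$$

*Step 1: the terms with $|T\cap Y|\ge2$ vanish.* Let $P=\sigma\times[T\cap Y]$ be a cell in such a term. For each $N\ge l$, cut $\sigma$ into a grid of boxes $q$ of diameter at most $2^{-N}$. On the boundary of $q\times[T\cap Y]\times I_N$, the map $(x,\phi)$ represents $\partial(q\times Q_N\langle T\cap Y\rangle)$. This bounds a chain of cells with the untested direction set $T$.

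By Lemma 4.2 the map extends admissibly over this cell, with values in $U$ and within $O(2^{-N})$ of $q\times\{0\}$. The extensions fit together and converge uniformly to $(x,0)$ as $t\to0$. Lemma 4.3 with $P_0=\partial P$ gives $\omega(P)=0$.

*Step 2: the remaining terms cancel.* They have $T=T'\cup\{j\}$ with $T'\subseteq X$, $|T'|=s$ and $j\in A$. Every set in (3.1) meets $A$. Hence comparison of the coefficients of $[T']$ in (3.1) gives $\sum_{j\in A}n_{T'\cup\{j\}}=0$. It therefore suffices to prove
$$\omega(\sigma\times[j])=\omega(\sigma\times[j']) \tag{4.3}$$
when $\sigma$ has direction set $T'$ and both $T'\cup\{j\}$ and $T'\cup\{j'\}$ are untested.

For a piecewise differentiable loop $u$ in $V_l$ based at $0$, let $\Theta(u)\in H(U)$ be the class of $\partial\sigma\times u$. It is additive under finite concatenation. Put $\alpha=\phi(j,\cdot)$ and $\beta=\phi(j',\cdot)$ on $[0,1/l]$, and let $\alpha_N,\beta_N$ be their restrictions to $I_N$. Then (4.3) says that $\Theta(w)=0$ for the loop $w=\alpha^{-1}\beta$, which we parametrize on $[-1/l,1/l]$.

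Let $\gamma$ be the loop on $[0,1/l]$ that runs through $\alpha_N^{-1}\beta_N$ on $I_N$. By (4.1) its $N$th piece has image chain $Q_N\langle\{j'\}\rangle-Q_N\langle\{j\}\rangle$. The argument of Step 1 therefore gives $\Theta(\gamma)=0$. It remains to prove $\Theta(w)=\Theta(\gamma)$.

Let $\gamma^N$ be the restriction of $\gamma$ to $[0,1/N]$. Obtain $w_N$ from $w$ by replacing its part on $[-1/N,1/N]$ with an affine reparametrization of $\gamma^N$. Then $w_l$ is a reparametrization of $\gamma$. The loops $w_N$ and $w_{N+1}$ agree outside $[-1/N,1/N]$, and on this interval they are
$$\gamma^{N+1}\alpha_N^{-1}\beta_N\qquad\text{and}\qquad\alpha_N^{-1}\gamma^{N+1}\beta_N.$$
Place these on two opposite sides of the rectangle $R=[-1/N,1/N]\times I_N$, and put $0$ on the other two sides. The resulting map on $\partial R$ factors through a PL map to a wedge $W_1$ of three circles, of degree zero on each circle.

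Fill the circles with discs to obtain a complex $W_2$. Extend $W_1\to V_N$ over $W_2$ by coning as in Lemma 4.2, and extend $\partial R\to W_1$ to a PL map $R\to W_2$. The image chain of $R$ is a $2$-cycle of $W_2$, so it is zero.

Now cut $\partial\sigma$ into $(s-1)$-dimensional boxes $q$ of diameter at most $2^{-N}$. The product map on $\partial(q\times R)$ factors through the $s$-dimensional complex $(q\times W_1)\cup(\partial q\times W_2)$, in which its image chain is zero. By Lemma 4.2 it extends admissibly over $q\times R$, with values in $U$ and within $O(2^{-N})$ of $q\times\{0\}$.

We have obtained an admissible homotopy from $\partial\sigma\times w_N$ to $\partial\sigma\times w_{N+1}$ that moves points by $O(2^{-N})$. The concatenated homotopies converge uniformly to $\partial\sigma\times w$. Lemma 4.3 with $P=\partial\sigma\times S^1$ and $P_0=\emptyset$ gives $\Theta(w)=\Theta(\gamma)=0$. Thus the right side of (4.2) is zero. □

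**Theorem 4.1.** *Let $E$ be an $r\times n$ matrix of rank $s$ with $2\le s<\min\{n,r\}$, and let $\mathcal A$ be a family of tests for $E$, all of them removable. Then there is a differentiable map $h:\mathbb R^n\to\mathbb R^r$ with $\nabla h(0)=E$ that passes $\mathcal A$ and whose zero set is a subspace of codimension one in $\ker E$.*

*Proof.* Choose linear coordinates $(x,t,y)\in\mathbb R^s\times\mathbb R\times\mathbb R^{n-s-1}$ such that $E(x,t,y)=E_0x$. We construct $h$ as a function of $(x,t)$ that vanishes only at $(0,0)$.

If $\mathcal A=\emptyset$, take $h=E_0x+t^2z$ with $z$ outside the range of $E$. Otherwise removability implies $r\ge s+2$, which we now assume.

*Step 1: the staircase.* For $l\ge1$, let $D_l=[-2^{-l},2^{-l}]^s$, and let $\mathcal G_l$ be the cubical grid with vertex set $3^{-l}(\mathbb Z+\frac12)^r$. Each grid refines the preceding one, and their cells of dimension less than $r$ avoid the origin.

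Use cellular and simplicial approximation, first on the spheres $\partial D_l$ and then on the shells between them. This gives a locally PL map $b$ on $D_1\setminus\{0\}$ such that:

- $b(\partial D_l)$ lies in the $(s-1)$-skeleton of $\mathcal G_l$;
- $b(D_l\setminus D_{l+1})$ lies in the $s$-skeleton of $\mathcal G_{l+1}$;
- $b(x)=E_0x+O(3^{-l})$ on $D_l\setminus D_{l+1}$.

Put $b(0)=0$. Then $b(x)=E_0x+o(\|x\|)$, and $b$ has no other zero.

Extend $b|_{\partial D_l}$ to a PL map $b_l$ of $D_l$ into the $s$-skeleton of $\mathcal G_l$, with values of size $O(2^{-l})$. In terms of image chains,
$$\zeta_l=b(D_l-D_{l+1})+b_{l+1}(D_{l+1})-b_l(D_l)$$
is a cycle of $\mathcal G_{l+1}$. Fix $C>1$ so large that, for every $l$, the cube $U_l=(-C2^{-l},C2^{-l})^r$ contains a grid box containing these three images. Then $\zeta_l$ is an integer combination of boundaries of $(s+1)$-cells of the grid in $U_l$. Put $U_l^*=U_l\setminus\{0\}$.

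*Step 2: moving the cycles.* Cells with untested direction sets contribute zero to the class of $\zeta_l$ in $H(U_l^*)$. Consider a cell $q\times\{c\}$ with direction set $A\in\mathcal A$. Write $\{c_k\}=\{0\}+(\{c_k\}-\{0\})$ for each $k\notin A$ and expand. Taking boundaries and summing over the cells, we obtain
$$\zeta_l=\sum_{A\in\mathcal A}\ \sum_{X\subseteq K\setminus A}\{0_X\}\times Q_l^{A,X}\langle\partial[A]\rangle\quad\text{in }H(U_l^*). \tag{4.4}$$
Here $Q_l^{A,X}$ is an integer combination of boxes in $(-C2^{-l},C2^{-l})^{K\setminus X}$. Their sides with indices in $A$ have nonzero endpoints.

Define a $0$-chain in $\mathbb R^X$ by
$$\pi_l^X=\{0_X\}-\prod_{k\in X}\big(\{0\}-\{2^{-l}\}\big).$$
It is supported away from $0_X$, and $\pi_l^\emptyset=0$.

We may replace $\{0_X\}$ by $\pi_l^X$ in (4.4). Indeed, the difference is a combination of cycles $Q\langle\partial[A]\rangle$, where $Q\subset U_l$ is a box in $\mathbb R^r$. By (2.2) and (3.1), each of them bounds $\sum_Tn_TQ\langle T\rangle$. The cells of this chain have untested direction sets. They avoid the origin, because $T$ omits an index of $A$ and that coordinate is a nonzero constant on each cell.

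For $X\ne\emptyset$, let $\Sigma_l^{A,X}$ be the spheres that Lemma 4.4 associates with the sequence $Q_l^{A,X}$. Put
$$\eta_l=\sum_{A\in\mathcal A}\ \sum_{X\ne\emptyset}\pi_l^X\times\Sigma_l^{A,X}\in H(U_l^*).$$
Changing one factor at a time shows that $\pi_l^X-\pi_{l+1}^X$ is a sum of chains $B\langle\emptyset\rangle$. Each box $B$ lies in $[0,2^{-l}]^X$ and has a side, say the $k$th, with endpoints $2^{-l}$ and $2^{-l-1}$. Lemma 4.4(b), applied in $U_l\cap\{z_k>0\}$, shows that $B\langle\emptyset\rangle\times\Sigma_{l+1}^{A,X}$ has zero class. Lemma 4.4(a) and the modified form of (4.4) now give
$$\eta_l-\eta_{l+1}=\zeta_l\quad\text{in }H(U_l^*). \tag{4.5}$$

*Step 3: assembly.* Add to $b_l$ the finitely many spheres that define $\eta_l$, by connected sums along arcs in $U_l^*$. This gives an admissible map $F_l:D_l\to U_l^*$ that equals $b$ on $\partial D_l$. Extend it by $b$ to $D_1$.

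The restrictions of $F_{l+1}$ and $F_l$ to $D_l$ form a sphere of class $\zeta_l+\eta_{l+1}-\eta_l$, which is zero by (4.5). By Lemma 4.2 they are joined by an admissible homotopy in $U_l^*$ that is fixed on $\partial D_l$.

Run this homotopy for $\frac1{l+1}\le t\le\frac1l$, with value $F_l$ at $t=1/l$, and keep the value $b(x)$ outside $D_l$. Call the result $G(x,t)$, and put $G(x,0)=b(x)$ and $G(x,-t)=G(x,t)$. Away from the origin, $G$ is admissible and has no zero. Since $G(x,t)-b(x)=O(2^{-1/|t|})$, we have
$$G(x,t)=E_0x+o(\|x\|+|t|).$$

Triangulate $(-\frac12,\frac12)^{s+1}\setminus\{0\}$ so that $G$ is differentiable on each simplex and every simplex containing a point $z$ has diameter at most $\|z\|^2$. Let $\psi$ be the smoothing map, and put $h=G\circ\psi$ and $h(0)=0$.

By Lemma 4.1, away from the origin $h$ is differentiable and its tested gradients are dependent. It has no zero there. Since $\psi(z)=z+O(\|z\|^2)$, it is differentiable at the origin with derivative $(E_0,0)$, which has rank $s$. Finally, compose $h$ with a diffeomorphism of $\mathbb R^{s+1}$ onto the open cube that is the identity near $0$. □

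We can now state the classification.

**Theorem 4.2.** *Let $E$ be an $r\times n$ matrix of rank $s$ with $2\le s<\min\{n,r\}$, and let $\mathcal A$ be a family of tests for $E$. Consider all problems (MOP) and feasible points $\bar x$ such that $\nabla h(\bar x)=E$, $h$ passes $\mathcal A$, and (3.2) has a solution for some $i$. The following statements are equivalent.*

1. *$\mathcal A$ contains an essential test.*
2. *(GACQ) holds at $\bar x$ in every such problem.*
3. *(GGCQ) holds at $\bar x$ in every such problem.*
4. *In every such problem with $\bar x$ efficient, (3.5) holds for some nonnegative $\lambda\neq0$, nonnegative $\mu$ and real $\nu$.*

*Proof.* Theorem 3.2 shows that 1 implies 2 and 4, and 2 clearly implies 3.

If 1 fails, take $h$ from Theorem 4.1, $g\equiv-1$, and $f_i(x,t,y)=t$ for all $i$. The feasible set is $\{x=0,\ t=0\}$, so the origin is efficient. The direction $(0,-1,0)$ solves (3.2) but lies in no $cl\,co\,T(M^i;0)$. Pairing (3.5) with this direction forces $\lambda=0$. Hence 3 and 4 fail. □

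**Remark 4.1.** Suppose that any $s$ rows of $E$ are independent. Then Theorem 4.2 decides every condition requiring prescribed sets of equality gradients to be dependent near $\bar x$. Sets of at most $s$ gradients cannot be prescribed, since they are independent at $\bar x$. Prescribing sets of more than $s+1$ gradients does not help, since the map of Theorem 4.1 depends on only $s+1$ variables.

**Remark 4.2.** The assumption $s\ge2$ is used in Lemma 4.2. Rank one is not classified here, and we do not claim that the map of Theorem 4.1 is Lipschitz.

## 5. Relations between the Constraint Qualifications

We keep the assumptions on $E$ and $\mathcal A$. For comparison we first record the smooth case, which is elementary. Each test $A$ supports a nonzero vector $\ell_A\in\ker E^{\top}$, unique up to a factor.

**Proposition 5.1.** *The equality $T(h^{-1}(0);\bar x)=\ker E$ holds for every continuously differentiable $h$ with $h(\bar x)=0$ and $\nabla h(\bar x)=E$ that passes $\mathcal A$ if and only if the vectors $\ell_A$, $A\in\mathcal A$, span $\ker E^\top$.*

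*Proof.* Near $\bar x$ each matrix $\nabla h_A(x)$ has rank exactly $s$, so the relation among its rows can be chosen to depend continuously on $x$. If the $\ell_A$ span, then $r-s$ of these relations remain independent. Hence $\nabla h$ has constant rank, and the rank theorem applies.

Otherwise choose $z$ outside the range of $E$ and orthogonal to every $\ell_A$. Then $h=E_0x+t^2z$ is a counterexample. □

For a set $B$ of $s$ indices, call $\{B\cup\{k\}:k\notin B\}$ a *bordered family*. Such families correspond to the classical method of bordered minors.

**Proposition 5.2.** *If $\mathcal A$ contains a bordered family, then it contains an essential test. If $\mathcal A$ contains an essential test, then $|\mathcal A|\ge r-s$, with equality only when $\mathcal A$ is a bordered family.*

*Proof.* In the first case $[B]$ occurs in $\partial[B\cup\{k\}]$ but in the boundary of no untested set. So (3.1) is impossible.

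Now let $A$ be essential. For $v\notin A$, the identity $\partial\partial[A\cup\{v\}]=0$ expresses $\partial[A]$ through the sets $(A\setminus\{k\})\cup\{v\}$, $k\in A$. At least one of them must be tested, say $A_v=(A\setminus\{k_v\})\cup\{v\}$. Together with $A$, these are $r-s$ distinct tests.

Suppose that there are no other tests and that $k_v\ne k_{v'}$ for some $v,v'$. Use $\partial\partial[A_v\cup\{v'\}]=0$ to eliminate $\partial[A_v]$ from the expression for $\partial[A]$. All remaining sets are untested and share at least $s-1\ge1$ indices with $A$. This contradicts the choice of $A$. So all $k_v$ coincide and $\mathcal A$ is bordered. □

**Proposition 5.3.** *Let $\mathcal K$ be the simplicial complex of subsets of $K$ that contain no member of $\mathcal A$.*

*(a) If $r\le2s+1$, then $\mathcal A$ contains an essential test if and only if $H_{s-1}(\mathcal K;\mathbb Z)\ne0$.*

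*(b) If $r=s+3$, this happens if and only if the graph with edges $K\setminus A$, $A\in\mathcal A$, contains a cycle.*

*Proof.* (a) Any two sets of $s+1$ indices meet. So $A$ is removable exactly when $\partial[A]$ bounds in $\mathcal K$. These boundaries generate $H_{s-1}(\mathcal K;\mathbb Z)$.

(b) We may assume $\mathcal A\ne\emptyset$. Combinatorial Alexander duality [3] states that $\tilde H_i(\mathcal K)\cong\tilde H^{r-i-3}(\mathcal K^*)$, where $\mathcal K^*=\{T:K\setminus T\notin\mathcal K\}$. Here $\mathcal K^*$ is the stated graph. Take $i=s-1$ and apply (a), which is possible since $s\ge2$. □

**Example 5.1.** Let $n=3$, $r=5$, and let $E$ have rows $(1,k,0)$, $k=1,\dots,5$. Consider
$$\mathcal A=\big\{\{1,2,3\},\{2,3,4\},\{3,4,5\}\big\}.$$
The vectors $\ell_A$ are the three shifts of $(1,-2,1)$, and they span $\ker E^\top$. For continuously differentiable $h$ these tests therefore imply constant rank, and the zero set near $\bar x$ is a curve.

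However, $|\mathcal A|=r-s$ and $\mathcal A$ is not bordered. By Proposition 5.2 and Theorem 4.1, some differentiable $h:\mathbb R^3\to\mathbb R^5$ with $\nabla h(0)=E$ passes the same tests and vanishes only at the origin. The KKT conditions fail for the objective $x_3$.

Now add the test $\{1,3,5\}$. The complements of the four tests form a cycle, so Proposition 5.3 gives an essential test. The enlarged family is thus valid for all differentiable $h$, although it contains no bordered family.

The last example shows that the condition $T\cap A\ne\emptyset$ cannot be dropped from Definition 3.2.

**Example 5.2.** Let $s=2$ and $r=6$, with any two rows of $E$ independent. Identify $K$ with the vertices of an octahedron and fix a face $A$. Leave untested the other seven faces, together with one triple through each of the three diagonals. Test the remaining ten triples.

Each diagonal lies in exactly one untested triple, and the seven faces form a disc. So $H_1(\mathcal K;\mathbb Z)=0$, and the boundary of every test is an integer combination of untested boundaries. But the only such expression for $\partial[A]$ uses the face opposite to $A$, which is disjoint from $A$. Hence $A$ is essential and Theorem 3.2 applies.

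Fig. 1 collects these relations for problems in which (3.2) has a solution. By Example 5.1, neither vertical implication can be reversed.

$$\begin{array}{ccc}
\mathcal A\text{ contains a bordered family}&&\\
\Downarrow&&\\
\mathcal A\text{ contains an essential test}&\Longleftrightarrow&\text{(GACQ) for all differentiable }h\text{ passing }\mathcal A\\
\Downarrow&&\\
\text{the }\ell_A\text{ span }\ker E^\top&\Longleftrightarrow&\text{(GACQ) for all }C^1\text{ maps }h\text{ passing }\mathcal A
\end{array}$$

Fig. 1 Families of rank tests and (GACQ)
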